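# Optimal Convergence Rates for Riemannian Stochastic Approximation with Controlled Markov Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a zero of a vector field on a Riemannian manifold can be approximated from biased evaluations along one trajectory of a controlled Markov chain. Durmus, Jiménez, Moulines, Said and Wai bounded the mean squared norm of the field by $O(\log n/\sqrt n)$ plus a bias term. Under the ergodicity and Lipschitz conditions through which they verify their assumptions, we obtain the rate $n^{-2/3}$, up to logarithms, with a multilevel scheme. When the transition kernel depends on the parameter, the scheme evaluates one-step likelihood ratios. It needs neither a bounded mean field nor a homogeneous manifold, and two moments of the noise suffice. More generally, we show that the minimax exponent is $2/(4-\alpha)$, where $\alpha\in[0,1]$ is the Hölder exponent of the kernel in total variation and of the mean squared increments of the noise. We also weaken the hypotheses needed for the original recursion, and identify the moment condition under which its mean field may be unbounded.

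## 1 Introduction

Let $\Theta$ be a Riemannian manifold. We consider the problem

$$\text{find }\theta\in\Theta\text{ with }h(\theta)=0,\qquad h(\theta)=\int_{\mathsf X}H_\theta(x)\,\pi_\theta(dx). \tag{1}$$

Here $H_\theta(x)\in T_\theta\Theta$, and $\pi_\theta$ is the invariant law of a Markov kernel $P_\theta$. The field $h$ need not be a gradient, and only a biased version $\tilde H=H+b$ of $H$ can be evaluated. The classical stochastic approximation (SA) method is

$$\theta_{k+1}=\mathrm{Ret}_{\theta_k}\{\eta_k\tilde H_{\theta_k}(X_{k+1})\},\qquad X_{k+1}\sim P_{\theta_k}(X_k,\cdot), \tag{2}$$

where $\mathrm{Ret}$ is the exponential map or a retraction.

Asymptotic results for (2) go back to Bonnabel [2]. Extending the Euclidean analysis of [3], Durmus et al. [1] proved that a randomly chosen iterate satisfies $\mathbb E\|h\|^2=O(\log n/\sqrt n)$, up to the bias. Later work on Markovian noise covers constraints [4], unbounded noise [5] and Polyak–Łojasiewicz objectives [6].

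The faster rate $n^{-2/3}$ is known for independent samples when $\theta\mapsto H_\theta$ is Lipschitz in $L^2$ [7], and it is then optimal in high dimension [8]. The underlying variance reduction has been developed for manifolds [9], non-gradient fields [10] and Markovian sampling [11]. In reinforcement learning, where the sampling law depends on $\theta$, the rate has been obtained under smoothness assumptions on the log-likelihood, using importance weights or Hessian estimates [12, 13, 14].

These results do not cover the controlled chains of [1], whose kernels are only Lipschitz in total variation. Such kernels need not be mutually absolutely continuous. Moreover, even optimally coupled samples at two parameters a distance $\ell$ apart can differ by order $\ell$ in mean square, rather than $\ell^2$. With increments of this size, the analysis of [7] gives the exponent $4/7$. Our results are as follows.

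- We construct a single-trajectory scheme with rate $(\log^4 n/n)^{2/(4-\alpha)}$ (Theorems 4 and 6). The sufficient conditions of [1, Proposition 5] give $\alpha=1$, so the exponent improves from $1/2$ to $2/3$. To our knowledge, this rate at this regularity is new even for independent samples in Euclidean space.
- We prove that no algorithm has a better exponent, for any $\alpha\in[0,1]$, already in dimension two (Theorem 5).
- For the recursion (2) itself, we prove the Markovian bounds of [1] under weaker hypotheses (Theorem 7). For the geodesic scheme, the bound on $h$ can be dropped with three moments of the noise, and not with fewer (Example 8).

Several ingredients come from earlier work. Normalized steps with recursive estimates are from [7]. Nested and tree-shaped estimates appear in [15, 16], and the allocation of samples follows multilevel Monte Carlo [17]. Weighting against a mixture is the balance heuristic of [18]. The use of hyperbolic volume growth in an information-theoretic lower bound is due to Hamilton and Moitra [19].

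**Notations.** A *path* $\gamma$ is a finite concatenation of geodesic segments. Its length is $\ell(\gamma)$, and $T^\gamma$ is the parallel transport along it. For a signed measure $\mu$, we write $\|\mu\|_w=\int w\,d|\mu|$. For a random vector, $\mathrm{Var}(D)=\mathbb E\|D-\mathbb ED\|^2$. We set

$$e_\theta=H_\theta-h(\theta),\qquad \tilde h(\theta)=h(\theta)+\pi_\theta(b_\theta).$$

The initial point $\theta_0$ is deterministic unless stated otherwise. The constants $C$ and $\bar\eta>0$ depend only on the constants of the assumptions in force and on $V(\theta_0)$. They depend on $c_2$, $b_\infty$ and $V(\theta_0)$, introduced below, only through upper bounds.

## 2 Multilevel Geodesic SA Schemes

Our first three assumptions are those of [1].

**A1.** $\Theta$ is geodesically complete.

**A2.** There are a $C^1$ function $V:\Theta\to\mathbb R_+$ and constants $c_1,\bar c,L>0$, $c_2\ge0$, such that

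$$c_1\|h\|^2\le c_2-\langle\operatorname{grad}V,h\rangle,\qquad \|\operatorname{grad}V\|\le\bar c\|h\|.$$

Moreover, $\|\operatorname{grad}V(\theta')-T^\gamma\operatorname{grad}V(\theta)\|\le L\ell(\gamma)$ for every geodesic $\gamma$ from $\theta$ to $\theta'$.

**A3.** $\|b_\theta(x)\|\le b_\infty$ for all $\theta$ and $x$.

We write $\beta=c_2+b_\infty^2$.

**Lemma 1.** *Under A1–A2, for all $u\in T_\theta\Theta$ and all paths $\gamma$ from $\theta$ to $\theta'$,*

$$V(\mathrm{Exp}_\theta u)\le V(\theta)+\langle\operatorname{grad}V(\theta),u\rangle+\tfrac L2\|u\|^2, \tag{3}$$

$$\|h(\theta)\|^2\le C\{1+V(\theta)\},\qquad V(\theta')\le C\{V(\theta)+\ell(\gamma)^2\}. \tag{4}$$

*Proof.* Inequality (3) is [1, Lemma 1]. Taking $u=-\operatorname{grad}V/L$ gives $\|\operatorname{grad}V\|^2\le2LV$, so $\sqrt V$ is Lipschitz. Finally, A2 and Young's inequality give $\|h\|^2\le2c_2/c_1+\|\operatorname{grad}V\|^2/c_1^2$. ∎

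The estimator of [1] is the iterate $\theta_{I_n}$ of (2), where

$$\mathbb P(I_n=k)=\eta_k/\Gamma_n\quad(0\le k<n),\qquad \Gamma_n=\textstyle\sum_{k<n}\eta_k, \tag{5}$$

independently of the data. It cannot have a rate better than $n^{-1/2}$; see also [20]. Indeed, take $\Theta=\mathbb R$, $H_\theta(x)=x-\theta$, $\theta_0=1$, independent fair signs $X_k$, and nonincreasing steps in $(0,1]$. By induction, $\mathbb E\theta_k^2$ is at least $\eta_k/2$ and at least $\prod_{j<k}(1-\eta_j)^2$. Hence, for an absolute constant $c>0$,

$$\mathbb E\theta_{I_n}^2\ge\max\Big\{\frac{\Gamma_n}{2n},\frac{1-e^{-2\Gamma_n}}{2\Gamma_n}\Big\}\ge \frac c{\sqrt n}.$$

We therefore modify the recursion and move a fixed distance in the direction of an estimate $g_k$ of $h(\theta_k)$. The following deterministic statement shows how accurate that estimate must be. We use the convention $0/0=0$.

**Proposition 2.** *Assume A1–A2. Let $\eta>0$ and $g,z\in T_\theta\Theta$ satisfy $\|z-\eta g/\|g\|\|\le\eta\min\{1,c_1/(8\bar c)\}$. With $\zeta=g-h(\theta)$,*

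$$V(\mathrm{Exp}_\theta z)\le V(\theta)-\tfrac{c_1}8\eta\|h(\theta)\|+C\eta\{\|\zeta\|+\sqrt{c_2}+\eta\}. \tag{6}$$

*Proof.* Put $G=\operatorname{grad}V(\theta)$ and $C_1=\max\{1,4\bar c/c_1,2/\sqrt{c_1}\}$. If $\|h\|>C_1(\|\zeta\|+\sqrt{c_2})$, then $0<\|g\|\le2\|h\|$ and

$$\langle G,g\rangle\le c_2-c_1\|h\|^2+\bar c\|h\|\|\zeta\|\le-\tfrac{c_1}2\|h\|^2.$$

Otherwise we use $\langle G,g/\|g\|\rangle\le\bar c\|h\|$. In both cases,

$$\langle G,g/\|g\|\rangle\le-\tfrac{c_1}4\|h\|+C(\|\zeta\|+\sqrt{c_2}).$$

Replacing $\eta g/\|g\|$ by $z$ changes the inner product with $G$ by at most $c_1\eta\|h\|/8$. We conclude by (3), since $\|z\|\le2\eta$. ∎

Thus $\eta^{-2}$ steps with estimation errors of order $\eta$ suffice. To produce such estimates cheaply, we impose the following conditions, with constants $K\ge1$ and $\lambda\in(0,1)$.

**MA1.** At time $t$, the algorithm chooses an $\mathcal F_t$-measurable control $\vartheta_t\in\Theta$. Given $\mathcal F_t$, the state $X_{t+1}$ has law $P_{\vartheta_t}(X_t,\cdot)$. Each $P_\theta$ has a unique invariant law $\pi_\theta$.

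**MA2.** There is $w:\mathsf X\to[1,\infty)$ with $\mathbb Ew(X_0)\le K$ such that, for all $\theta$, $x$ and $t$,

$$P_\theta w\le\lambda w+K,\qquad\|P_\theta^t(x,\cdot)-\pi_\theta\|_w\le K\lambda^tw(x),\qquad\|e_\theta(x)\|^2\le Kw(x).$$

**MA3($\alpha$).** For every path $\gamma$ from $\theta$ to $\theta'$ and every $x$,

$$\int\|e_{\theta'}-T^\gamma e_\theta\|^2d\pi_\theta\le K\ell(\gamma)^\alpha,\qquad\|P_{\theta'}(x,\cdot)-P_\theta(x,\cdot)\|_w\le K\ell(\gamma)^\alpha w(x).$$

**MA4.** At each transition $(x,y)$ of the chain, the algorithm can evaluate a jointly measurable version of

$$\Delta_{\theta,\theta'}(x,y)=\frac{d(P_{\theta'}-P_\theta)(x,\cdot)}{d(P_{\theta'}+P_\theta)(x,\cdot)}(y)\in[-1,1].$$

Both cases of [1, Proposition 5] satisfy MA2 and MA3(1).

- In case (a), the kernels are uniformly ergodic and Lipschitz in total variation, and the noise is bounded. We take $w\equiv1$.
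- In case (b), the kernel does not depend on $\theta$ and has a geometric drift towards a small set. With aperiodicity and $\mathbb Ew(X_0)<\infty$, both implicit in [1], MA2 follows from [21, Theorem 16.0.1].

In both cases, $\|e_{\theta'}-T^\gamma e_\theta\|\le C\ell(\gamma)w^{1/2}$ along geodesics, and hence along paths. The integral in MA3 is therefore at most $C\min\{1,\ell(\gamma)^2\}\le C\ell(\gamma)$.

Assumption MA4 has no counterpart in [1]. It concerns the available information and imposes no absolute continuity between the kernels. It is void when $P_\theta$ does not depend on $\theta$, as in both applications of [1], because then $\Delta=0$. Section 4.3 gives controlled examples.

**Blocks.** Fix an integer $m\ge1$. The trajectory is cut into consecutive blocks of two kinds, and the chain is never restarted.

A *plain block* at $\theta$ makes $m$ transitions with control $\theta$, reaches a state $Y_0$, and returns $D=\tilde H_\theta(Y_0)$.

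A *difference block* is specified by $\theta$, $\theta'$ and a linear map $S:T_\theta\Theta\to T_{\theta'}\Theta$. It reaches $Y_0$ in the same way. It then visits $m$ further states $Y_1,\dots,Y_m$, choosing each control from $\{\theta,\theta'\}$ by a fresh fair coin. It returns

$$D=W_m^+\tilde H_{\theta'}(Y_m)-W_m^-S\tilde H_\theta(Y_m),\qquad W_t^\pm=\prod_{i=1}^t\{1\pm\Delta_{\theta,\theta'}(Y_{i-1},Y_i)\}.$$

**Lemma 3.** *Assume A1–A3 and MA1–MA4, with $\alpha\in[0,1]$. Let $\mathcal G$ be the $\sigma$-field and $x$ the state at the start of a block whose specification is $\mathcal G$-measurable. Put $\omega=\lambda^mw(x)$.*

*(a) For a plain block, $\|\mathbb E[D|\mathcal G]-\tilde h(\theta)\|^2\le C\omega$ and $\mathrm{Var}(D|\mathcal G)\le C(1+\omega)$.*

*(b) For a difference block, suppose that a path $\gamma$ from $\theta$ to $\theta'$ and a number $s\in(0,1]$ satisfy $\ell(\gamma)\le2s$, $\|S-T^\gamma\|\le e^{Ks}-1$ and $ms^\alpha\le1$. Then*

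$$\|\mathbb E[D|\mathcal G]-\tilde h(\theta')+S\tilde h(\theta)\|^2\le C\omega,$$

$$\mathrm{Var}(D|\mathcal G)\le C(ms^\alpha+\lambda^m)\{1+V(\theta)+V(\theta')\}(1+\omega)+Cb_\infty^2.$$

*Proof.* See Appendix A.1. ∎

**The scheme.** Given $\eta\in(0,1/2]$, choose $m$ with $\lambda^m\le\eta^4$, and set

$$N=\lceil\eta^{-2}\rceil,\qquad\delta_j=(2^j\eta)^\alpha,\qquad J=\min\{j\ge0:m\delta_j\ge1\},$$

$$B_j=\lceil(J+1)\eta^{-2}\min(1,m\delta_j)\rceil.$$

The definition of $J$ implies $2^J\eta\le2$. The *level* of an index $k\ge0$ is the largest $j\le J$ such that $2^j$ divides $k$. An index $k$ of level $j<J$ has the *parent* $a=k-2^j$, whose level is strictly higher.

For $k=0,\dots,N-1$, perform the following steps.

1. If $k$ has level $J$, let $g_k$ be the average of $B_J$ plain blocks at $\theta_k$.
2. If $k$ has level $j<J$ and parent $a$, put $S_{a,k}=S_{k-1}\cdots S_a$. Let $\bar D_k$ be the average of $B_j$ difference blocks for $(\theta_a,\theta_k,S_{a,k})$, and set $g_k=S_{a,k}g_a+\bar D_k$.
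3. Set $\theta_{k+1}=\mathrm{Exp}_{\theta_k}(\eta g_k/\|g_k\|)$, and let $S_k$ be the parallel transport along this step.

The output is $\hat\theta=\theta_I$, where $I$ is uniform among the $\lceil N/2\rceil$ indices with the smallest $\|g_k\|$. Ties are broken by index.

When $\alpha=1$, moving up one level doubles the variance of a block and halves the number of indices. All levels then cost about the same, which is why the weak regularity costs only logarithmic factors.

**Theorem 4.** *Assume A1–A3 and MA1–MA4, with $\alpha\in[0,1]$. If $\eta\le\bar\eta$, the scheme uses at most $16(J+1)^2m^2\eta^{\alpha-4}$ transitions and at most as many evaluations of $\tilde H$. Its output satisfies*

$$\mathbb E\|h(\hat\theta)\|^2\le C(\eta^2+b_\infty^2+c_2).$$

*Consequently, for every sufficiently large budget $n$, the parameters can be chosen so that*

$$\mathbb E\|h(\hat\theta)\|^2\le C\Big\{\Big(\frac{\log^4n}{n}\Big)^{2/(4-\alpha)}+b_\infty^2+c_2\Big\}. \tag{7}$$

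*Proof.* See Appendix A.2. ∎

For $\alpha=1$, the term $\log n/\sqrt n$ of [1, Theorem 6] becomes $n^{-2/3}\log^{8/3}n$, and the bias term keeps its order. The constants involve neither the dimension nor the curvature. The field $h$ may be unbounded or discontinuous.

To discuss optimality, consider any randomized algorithm that knows $\Theta$ and the constants in the assumptions. It learns about the problem through the ratios of MA4 and through at most $n$ evaluations $\tilde H_\theta(X_t)$. It may choose both $\theta$ and $t$ adaptively, so samples can be reused, and it may output any point $\hat\theta\in\Theta$.

**Theorem 5.** *There are absolute constants $c>0$, $K$ and $n_0$ with the following property. For each $\alpha\in[0,1]$ and $n\ge n_0$, there is a hyperbolic plane on which every such algorithm satisfies*

$$\mathbb E\|h(\hat\theta)\|^2\ge c\,n^{-2/(4-\alpha)}$$

*for some problem obeying A1–A3 and MA1–MA4 with*

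$$c_1=\tfrac29,\quad\bar c=L=2,\quad V(\theta_0)\le2,\quad\beta=0,\quad w\equiv1,\quad\lambda=\tfrac12.$$

*In this problem, $h$ is smooth and the data are i.i.d. with a law independent of $\theta$. For $\alpha=1$, the curvature is $-1$ and the noise is bounded and Lipschitz with absolute constants.*

*Proof.* See Appendix A.3. ∎

Hence (7) is minimax optimal over its class up to logarithms. For $\alpha=1$, the hard problems satisfy the conditions of [1, Proposition 5]. For $\alpha=0$, they satisfy the abstract noise assumptions of [1], so those assumptions alone cannot give an exponent above $1/2$. We do not know whether MA4 can be dispensed with for controlled chains.

## 3 Retraction SA Schemes

### 3.1 Analysis of the Multilevel Scheme

Since all steps have length of order $\eta$, only local information on the retraction is needed. Parallel transport can be approximated as well.

**R1.** For all $\theta$ and all $u\in T_\theta\Theta$ with $\|u\|\le1/K$, we have $\mathrm{Ret}_\theta(u)=\mathrm{Exp}_\theta(\Phi_\theta(u))$ with $\|\Phi_\theta(u)-u\|\le K\|u\|^2$. Moreover, we are given linear maps $S_{\theta,u}:T_\theta\Theta\to T_{\mathrm{Ret}_\theta(u)}\Theta$, measurable in $(\theta,u)$, such that $\|S_{\theta,u}-T^\gamma\|\le K\|u\|$. Here $\gamma(t)=\mathrm{Exp}_\theta(t\Phi_\theta(u))$ for $t\in[0,1]$.

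The retractions of [1], combined with parallel transport, satisfy R1 by [1, Lemma 7]. On a compact manifold, Taylor's formula gives R1 for every $C^2$ retraction and every $C^1$ family with $S_{\theta,0}=\mathrm{Id}$. For a compact submanifold of Euclidean space, one may use the orthogonal projection onto the new tangent space.

**Theorem 6.** *Assume R1, and replace step 3 by*

$$u_k=\eta g_k/\|g_k\|,\qquad\theta_{k+1}=\mathrm{Ret}_{\theta_k}(u_k),\qquad S_k=S_{\theta_k,u_k}.$$

*Then Theorem 4 remains true.*

*Proof.* See Appendix A.2. ∎

By comparison, [1, Theorem 12] obtains the exponent $1/2$ with a bounded mean field, six moments of the noise, a homogeneous manifold, and an equivariant retraction that avoids the cut locus.

### 3.2 Analysis of the Classical Recursion

We return to (2). In place of MA2–MA4, we use the Poisson equation assumption of [1], with a variable moment exponent.

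**MP($p$).** There are $w\ge1$ and a measurable $\hat e$ such that $\hat e_\theta-P_\theta\hat e_\theta=e_\theta$ and $\|e_\theta\|+\|\hat e_\theta\|\le Kw^{1/2}$. The function $q_\theta=P_\theta\hat e_\theta$ satisfies $\|q_{\theta'}-T^\gamma q_\theta\|\le K\ell(\gamma)w^{1/2}$ for every geodesic $\gamma$ from $\theta$ to $\theta'$. Finally, $\sup_{k\ge1}\mathbb Ew^p(X_k)\le K$.

**Theorem 7.** *Consider (2) under A1–A3, MA1 and MP($p$), where $\theta_0$ may be random with $\mathbb EV(\theta_0)<\infty$. Assume one of the following:*

*(i) $\mathrm{Ret}=\mathrm{Exp}$ and $p=3/2$;*

*(ii) $p\ge1$, $\|h\|\le K$, and $\mathrm{Ret}_\theta=\mathrm{Exp}_\theta\circ\Phi_\theta$ with $\|\Phi_\theta(u)-u\|\le K\|u\|^2\max(1,\|u\|)^{p-2}$ for all $\theta$ and $u$.*

*Then, for nonincreasing steps with $\eta_0\le\bar\eta$ and $I_n$ given by (5),*

$$\mathbb E\|h(\theta_{I_n})\|^2\le\frac C{\Gamma_n}\Big\{\mathbb EV(\theta_0)+\eta_0+\sum_{k<n}\eta_k^2\Big\}+C\beta. \tag{8}$$

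*Proof.* See Appendix B. ∎

Up to constants, this contains [1, Theorems 6 and 12]. Case (i) allows $h$ and $w$ to be unbounded simultaneously, which [1] excludes. In case (ii), the first-order and second-order retractions of [1] correspond to $p=2$ and $p=3$. On a compact manifold, every $C^2$ retraction satisfies (ii) with $p=1$: take for $\Phi_\theta(u)$ a shortest preimage of $\mathrm{Ret}_\theta(u)$ under $\mathrm{Exp}_\theta$.

**Example 8** (The exponent in (i) is sharp). Fix $1\le p<3/2$ and a large $n$. Let $\eta_k=\eta=n^{-1/2}$ and $M=\lfloor1/\eta\rfloor$. Take $\Theta=\mathbb R$, $V(\theta)=\theta^2/2$, $h(\theta)=-\theta$, $b=0$ and $\theta_0=0$.

Let $f$ be constant on each side of $[0,M]$ and interpolate linearly the values

$$f(j)=(-1)^j(1+\eta j)\quad(0\le j<M),\qquad f(M)=(-1)^M(\eta M-1).$$

It is bounded by $2$ and is $4$-Lipschitz. The chain moves on $\mathbb N$ by $x\mapsto\max(x-1,0)$. It starts at $2n+1$ with probability $\eta^{2p}$, and at $0$ otherwise. Put $e_\theta(0)=0$ and $w(0)=1$. For $x\ge1$, put $e_\theta(x)=(-1)^xf(\theta)/\eta$ and $w(x)=\eta^{-2}$.

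Then MP($p$) holds with $\hat e_\theta(x)=\sum_{y\le x}e_\theta(y)$ and an absolute constant $K$. When $X_0=2n+1$, the iterates are $0,1,\dots,M,M-1,M,M-1,\dots$ Hence $\mathbb E\|h(\theta_{I_n})\|^2\ge c\eta^{2p-2}=cn^{1-p}$, whereas (8) would give $O(n^{-1/2})$.

## 4 Applications

### 4.1 Principal Components and Robust Barycenters

Consider the principal component problem of [1, Section 4.1] on the Grassmann manifold. By the estimates in [1], the noise and its Lipschitz constant are at most $C(1+\|x\|^2)$. Suppose that the data form a $w$-geometrically ergodic chain with the drift condition of MA2, and that $\|x\|^4\le Cw(x)$. Then Theorem 6 applies with $\alpha=1$ and $\Delta=0$, and its constants involve no eigengap. The same condition gives (8) for Oja's recursion, by Theorem 7(ii) and [1, Proposition 5]. The corresponding condition in [1] is $\|x\|^{12}\le Cw(x)$.

For the robust barycenter of [1, Section 4.2], each loss has a uniformly bounded gradient and Hessian. Theorem 4 therefore applies with $\alpha=1$ to i.i.d. data with a finite first moment.

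### 4.2 Discontinuous Updates

Asymptotic convergence of SA with discontinuous updates is studied in [22]. As an example, let $X=(a,y)$ be i.i.d. and suppose that $V(\theta)=\mathbb E|y-F_\theta(a)|$ is finite. Assume that $\operatorname{grad}F_\theta(a)$ is bounded and Lipschitz in $\theta$, uniformly in $a$, and that $y$ has a uniformly bounded conditional density given $a$. The update

$$H_\theta(a,y)=\operatorname{sign}(y-F_\theta(a))\operatorname{grad}F_\theta(a)$$

has mean $-\operatorname{grad}V$. The signs at the two ends of a path $\gamma$ differ with probability at most $C\ell(\gamma)$. This gives A2 and MA3(1), although $H$ is in general not Lipschitz in $L^2$. Theorem 4 yields the exponent $2/3$.

### 4.3 Controlled Chains

Let $x=(s,a)$ consist of a state and an action from a finite set. Suppose that $P_\theta$ draws $s'$ from a fixed kernel $Q(x,\cdot)$ and then draws $a'$ with probability $p_\theta(a'|s')$. Then

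$$\Delta_{\theta,\theta'}=\frac{p_{\theta'}(a'|s')-p_\theta(a'|s')}{p_{\theta'}(a'|s')+p_\theta(a'|s')},$$

so MA4 holds without knowledge of $Q$. This covers Markov decision processes. It also covers Metropolis samplers with a fixed proposal, where $s$ holds the current and proposed points and $a$ is the acceptance decision.

Deterministic rules are allowed. Let $\theta$ lie on a sphere and take $a'=\operatorname{sign}\langle\theta,s'\rangle$. If the direction of $s'$ has a uniformly bounded density under $Q$, then $P_\theta$ is Lipschitz in total variation. For this rule, neither the score function nor ordinary importance weights exist in general.

## Appendix A: Proofs for Sections 2 and 3.1

### A.1 Proof of Lemma 3

The drift condition gives

$$\mathbb E[w(Y_0)|\mathcal G]\le\omega+K/(1-\lambda). \tag{9}$$

By Cauchy–Schwarz, $\|\mu\|_{w^{1/2}}^2\le2\|\mu\|_w$ whenever $\mu$ is a difference of probability measures. Since $\|e_\theta+b_\theta\|^2\le Cw$, MA2 implies

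$$\|P_\theta^m\tilde H_\theta(y)-\tilde h(\theta)\|^2\le C\lambda^mw(y). \tag{10}$$

Part (a) follows from (9) and (10).

For (b), condition on $\mathcal G$ and on $Y_0=y$. The sequence $(Y_t)$ is then a Markov chain with kernel $\bar P=(P_\theta+P_{\theta'})/2$. Denote the corresponding expectation by $\mathbb E_y$.

*The mean.* We have $(1+\Delta)\bar P=P_{\theta'}$ and $(1-\Delta)\bar P=P_\theta$. Therefore

$$\mathbb E_yD=P_{\theta'}^m\tilde H_{\theta'}(y)-SP_\theta^m\tilde H_\theta(y).$$

Since $\|S\|\le e^K$, inequalities (9), (10) and Jensen's inequality bound the squared conditional bias by $C\lambda^m(1+\omega)\le C\omega$.

*The weights.* Fix one sign and write $W_t=W_t^\pm$ and $Z_t=W_t-1$. With $\Delta$ evaluated at $(Y_t,Y_{t+1})$, we have $Z_{t+1}=Z_t\pm W_t\Delta$. As $|\Delta|\le1$,

$$Z_{t+1}^2\le Z_t^2+|\Delta|(Z_t^2+2W_t^2)\le Z_t^2+|\Delta|(5Z_t^2+4).$$

Introduce the nonnegative measures $\nu_t(\cdot)=\mathbb E_y[Z_t^2;Y_t\in\cdot]$ and $\mu_t=\bar P^t(y,\cdot)$, and the kernel $R=|\Delta|\bar P=|P_{\theta'}-P_\theta|/2$. The last inequality gives $\nu_{t+1}\le\nu_t\bar P+(5\nu_t+4\mu_t)R$. Since $\nu_0=0$,

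$$\nu_t\le\sum_{i<t}(5\nu_i+4\mu_i)R\bar P^{t-1-i}.$$

MA2 gives $\bar P^tw\le Cw$ for all $t$, and MA3 gives $Rw\le Ks^\alpha w$. Thus $\nu_t(w)\le Cs^\alpha\sum_{i<t}\{\nu_i(w)+w(y)\}$. By the discrete Gronwall inequality and $ms^\alpha\le1$,

$$\mathbb E_y[(W_m^\pm-1)^2w(Y_m)]\le\{(1+Cs^\alpha)^m-1\}w(y)\le Cms^\alpha w(y). \tag{11}$$

*The noise increment.* Let $f=\|e_{\theta'}-Se_\theta\|^2$, so that $f\le Cw$. By MA3 and $\pi_\theta(w)\le K/(1-\lambda)$, we have $\pi_\theta(f)\le C(s^\alpha+s^2)\le Cs^\alpha$. The identity

$$\bar P^m-P_\theta^m=\sum_{t<m}\bar P^t(\bar P-P_\theta)P_\theta^{m-1-t}$$

gives $\|\bar P^m(y,\cdot)-P_\theta^m(y,\cdot)\|_w\le Cms^\alpha w(y)$. Together with MA2, this yields

$$\mathbb E_yf(Y_m)\le C(ms^\alpha+\lambda^m)w(y). \tag{12}$$

*The variance.* With all functions of the state evaluated at $Y_m$,

$$D-\{h(\theta')-Sh(\theta)\}=(W_m^+-1)\tilde H_{\theta'}-(W_m^--1)S\tilde H_\theta+(e_{\theta'}-Se_\theta)+(b_{\theta'}-Sb_\theta).$$

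By (4), $\|\tilde H_\theta\|^2\le C\{1+V(\theta)\}w$. We bound the first two terms in mean square by (11), the third by (12), and the last by $Cb_\infty^2$. We then integrate over $Y_0$ using (9). The vector $h(\theta')-Sh(\theta)$ is $\mathcal G$-measurable, so the result bounds $\mathrm{Var}(D|\mathcal G)$. ∎

### A.2 Proof of Theorems 4 and 6

Theorem 4 is the case $\Phi_\theta=\mathrm{Id}$ of Theorem 6, with exact parallel transport. Choose $\bar\eta\le1/2$ with $K\bar\eta\le\min\{1,c_1/(8\bar c)\}$. Proposition 2 then applies at every step, and each step is a geodesic segment of length at most $2\eta$.

*Step 1: cost.* Since $2^J\le2/\eta\le N$, there are at most $2N2^{-j}$ indices of level $j$. Moreover,

$$B_j\le2(J+1)m\delta_j\eta^{-2}\le2(J+1)m2^j\eta^{\alpha-2}.$$

A block uses at most $2m$ transitions and at most two evaluations. Summing over the $J+1$ levels and using $N\le2\eta^{-2}$ gives the stated cost.

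*Step 2: one batch.* The drift condition holds for every control, so $\sup_t\mathbb Ew(X_t)\le C$. Blocks start at deterministic times, and hence $\mathbb E\omega\le C\eta^4$ for each block. The whole path has length at most $4/\eta$, so (4) gives the deterministic bound $V(\theta_k)\le C\eta^{-2}$. Put

$$\Lambda=1+\max_{k<N}\mathbb EV(\theta_k)<\infty.$$

The preceding bounds show that, for each block,

$$\mathbb E[\{1+V(\theta_a)+V(\theta_k)\}(1+\omega)]\le C\Lambda.$$

Let $k$ have level $j<J$ and parent $a$. Put $s=2^j\eta\le1$, and let $\gamma$ be the path of the iterates from $\theta_a$ to $\theta_k$. Then $\ell(\gamma)\le2s$ and $ms^\alpha<1$. By R1,

$$\|S_{a,k}-T^\gamma\|\le(1+K\eta)^{2^j}-1\le e^{Ks}-1.$$

Lemma 3(b) therefore applies. Write

$$\bar D_k=\tilde h(\theta_k)-S_{a,k}\tilde h(\theta_a)+\xi_k+r_k,$$

where $\xi_k$ is the average of the centered blocks $D-\mathbb E[D|\mathcal G]$ and $r_k$ is the average of their conditional biases.

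The centered blocks are martingale differences in a tangent space that is fixed at the start of the batch. Since $\lambda^m\le\delta_j$, it follows that $\mathbb E\|\xi_k\|^2\le C(m\delta_j\Lambda+b_\infty^2)/B_j$. Using the definition of $B_j$, which also gives $B_j\ge J+1$, we obtain

$$\mathbb E\|\xi_k\|^2\le\frac{C(\Lambda\eta^2+b_\infty^2)}{J+1},\qquad\mathbb E\|r_k\|^2\le C\eta^4. \tag{13}$$

At level $J$, write $g_k=\tilde h(\theta_k)+\xi_k+r_k$ in the same way. Then (13) follows from Lemma 3(a).

*Step 3: accumulation of errors.* We have $g_k-\tilde h(\theta_k)=\Xi_k+\mathcal R_k$, where

$$\Xi_k=S_{a,k}\Xi_a+\xi_k,\qquad\mathcal R_k=S_{a,k}\mathcal R_a+r_k,$$

and the parent terms are absent at level $J$. The vector $S_{a,k}\Xi_a$ is known at the start of batch $k$, and $\xi_k$ is centered given that information. Hence

$$\mathbb E\|\Xi_k\|^2\le\exp(2K2^j\eta)\,\mathbb E\|\Xi_a\|^2+\mathbb E\|\xi_k\|^2.$$

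Levels increase strictly from an index to its parent. The recursion thus involves at most $J+1$ batches, and the corresponding numbers $2^j\eta$, $j<J$, sum to at most $2$. By (13), $\mathbb E\|\Xi_k\|^2\le C(\Lambda\eta^2+b_\infty^2)$. Minkowski's inequality gives $\mathbb E\|\mathcal R_k\|^2\le C(J+1)^2\eta^4\le C\eta^2$.

Since $\|\tilde h-h\|\le b_\infty$, the error $\zeta_k=g_k-h(\theta_k)$ satisfies

$$\mathbb E\|\zeta_k\|^2\le C(\Lambda\eta^2+b_\infty^2). \tag{14}$$

*Step 4: stability.* Sum (6), discard the negative terms, and take expectations. Using (14) and $N\eta\le2/\eta$, we get $\Lambda\le C(\sqrt\Lambda+\sqrt\beta/\eta)$. Hence $\Lambda\le C(1+\sqrt\beta/\eta)$, and (14) becomes

$$\max_{k<N}\mathbb E\|\zeta_k\|^2\le C(\eta^2+\beta). \tag{15}$$

*Step 5: the output.* Sum (6) again, and use $V\ge0$, $N\eta\ge1/\eta$ and $\|g_k\|\le\|h(\theta_k)\|+\|\zeta_k\|$. This gives, pathwise,

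$$\frac1N\sum_{k<N}\|g_k\|\le C\Big\{\eta+\sqrt{c_2}+\frac1N\sum_{k<N}\|\zeta_k\|\Big\}.$$

At least $N/2$ indices satisfy $\|g_k\|\ge\|g_I\|$, so $\|g_I\|$ is at most twice the left-hand side. By Jensen's inequality and (15), $\mathbb E\|g_I\|^2\le C(\eta^2+\beta)$.

Given the run, each index is selected with probability at most $2/N$. Hence $\mathbb E\|\zeta_I\|^2\le C(\eta^2+\beta)$ as well. The first bound of the theorem follows from $h(\theta_I)=g_I-\zeta_I$.

Finally, take $m=\lceil4\log(1/\eta)/\log(1/\lambda)\rceil$. Since $J\le1+\log_2(1/\eta)$, the cost is at most $C\eta^{\alpha-4}\log^4(1/\eta)$. The choice $\eta=(C'\log^4n/n)^{1/(4-\alpha)}$, with $C'$ large enough, respects the budget and gives (7). ∎

### A.3 Proof of Theorem 5

*Geometry.* Let $\mathbb H$ be the upper half-plane with curvature $-1$ and distance $\rho$. All balls below refer to $\rho$. The orthonormal frame $(y\partial_x,y\partial_y)$ has covariant derivatives of norm at most $1$, and we use it to identify tangent vectors with elements of $\mathbb R^2$.

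Fix a smooth partition of unity $(\chi_i)$ subordinate to balls $B(o_i,1/16)$. We choose it with uniformly bounded gradients and with at most $\kappa$ nonzero terms at each point, where $\kappa$ is an absolute constant. Normalizing identical radial bump functions centered on a maximal $1/64$-separated set gives such a partition.

For $z\in\mathbb H$, put $f_z=(1+\rho(\cdot,z)^2)^{1/2}$ and $\mu^z=-\operatorname{grad}f_z$. Then $|\mu^z|\le1$ everywhere, and $|\mu^z|\ge1/2$ outside $B(z,1)$. The Hessian of $f_z$ has eigenvalues $(1+\rho^2)^{-3/2}$ and $\rho\coth\rho\,(1+\rho^2)^{-1/2}$, both in $(0,2]$. Hence $\mu^z$ is $4$-Lipschitz as a map into $\mathbb R^2$.

It follows that $\bar\mu^z=\sum_i\chi_i\mu^z(o_i)$ satisfies $|\bar\mu^z-\mu^z|\le1/4$. Let $\psi_z$ be a smooth function with values in $[0,1]$, equal to $1$ on $B(z,1)$ and to $0$ outside $B(z,2)$. Then

$$v^z=\bar\mu^z+\psi_z(\mu^z-\bar\mu^z)\qquad\text{satisfies}\qquad|v^z-\mu^z|\le\tfrac12|\mu^z|. \tag{16}$$

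*The problems.* Define $\varepsilon\in(0,1)$ by $\varepsilon^{\alpha-4}=8\kappa n$. Set $r=\varepsilon$ if $\alpha<1$ and $r=1$ if $\alpha=1$. Put $\sigma=r^{\alpha/2}\ge\varepsilon$ and $R=1/(\varepsilon r)$. In both cases,

$$R\sigma^2/\varepsilon^2=\varepsilon^{\alpha-4}=8\kappa n. \tag{17}$$

Let $\Theta$ be $\mathbb H$ with all lengths multiplied by $r$, and renormalize the frame accordingly. Fix $\theta_0$, and let $\mathcal Z$ be a maximal $5$-separated subset of $B(\theta_0,R)$. Comparing areas gives $|\mathcal Z|\ge ce^R$.

In the problem indexed by $z\in\mathcal Z$, a sample is a family $x=(x_i)$ of pairs of signs. All the signs are independent, and $\mathbb Ex_i=\varepsilon\mu^z(o_i)/\sigma$. Successive samples are i.i.d. Set $b=0$ and

$$V=\varepsilon rf_z,\qquad H_\theta(x)=\sigma\sum_i\chi_i(\theta)x_i+\varepsilon\psi_z(\theta)\{\mu^z(\theta)-\bar\mu^z(\theta)\}. \tag{18}$$

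On $\Theta$, we have $h=\varepsilon v^z$, $\operatorname{grad}V=-\varepsilon\mu^z$ and $\|\operatorname{Hess}V\|\le2\varepsilon/r\le2$. Also $V(\theta_0)\le\varepsilon r(1+R)\le2$. By (16), A2 holds with $c_1=2/9$, $\bar c=2$ and $c_2=0$, and

$$\|h\|\ge\varepsilon/4\quad\text{outside }B(z,2). \tag{19}$$

The noise $e_\theta(x)=\sigma\sum_i\chi_i(\theta)(x_i-\mathbb Ex_i)$ has norm at most $C\sigma$, and its covariant derivative has norm at most $C\sigma/r$. For every path $\gamma$ in $\Theta$, we therefore have

$$\|e_{\theta'}-T^\gamma e_\theta\|^2\le C\sigma^2\min\{1,\ell(\gamma)/r\}^2\le C\ell(\gamma)^\alpha.$$

The remaining assumptions are immediate, and $\Delta=0$.

*The information bound.* Run the algorithm with an auxiliary oracle that omits the last term of $H$ in (18). Let $\mathbb Q_z$ be the joint law of the internal randomness and of the signs read by this oracle. Let $\mathbb Q_0$ be the same law when all signs are fair. Let $E_z$ be the event that a query point or the output lies in $B(z,2)$.

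The true and auxiliary runs coincide until the first query in $B(z,2)$. Hence, in problem $z$,

$$\mathbb P(\hat\theta\in B(z,2))\le\mathbb Q_z(E_z).$$

The balls $B(z,2)$ are disjoint, so $\sum_z\mathbb Q_0(E_z)\le n+1$. Since $R\ge n^{1/4}$, for $n\ge n_0$ there is a $z$ with $\mathbb Q_0(E_z)\le e^{-R/2}$.

Each query reads at most $\kappa$ previously unread pairs of signs. A sign with mean $t$ has relative entropy at most $t^2$ with respect to a fair sign. The chain rule and (17) give

$$\mathrm{KL}(\mathbb Q_z\|\mathbb Q_0)\le\kappa n\varepsilon^2/\sigma^2=R/8.$$

By the data processing inequality,

$$\mathbb Q_z(E_z)\log\frac1{\mathbb Q_0(E_z)}\le R/8+\log2.$$

Thus $\mathbb Q_z(E_z)\le1/2$ if $n_0$ is large enough. By (19), $\mathbb E\|h(\hat\theta)\|^2\ge\varepsilon^2/32\ge cn^{-2/(4-\alpha)}$. ∎

## Appendix B: Proof of Theorem 7

We use the Poisson decomposition of [1, 3], and control the increments of $q_\theta$ by both its Lipschitz constant and its size. Take $\bar\eta\le1$, and write

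$$h_k=h(\theta_k),\quad e_k=e_{\theta_k}(X_{k+1}),\quad y_k=w^{1/2}(X_{k+1}),$$

$$D_k=\eta_k\|h_k\|^2,\qquad U_k=\eta_k\operatorname{grad}V(\theta_k).$$

Let $u_k=\eta_k\tilde H_{\theta_k}(X_{k+1})$ and $z_k=\Phi_{\theta_k}(u_k)$, with $\Phi=\mathrm{Id}$ in case (i). In case (i), $\|z_k\|\le C\eta_k(\|h_k\|+y_k)$. In case (ii), $\operatorname{grad}V$ is bounded, $\|z_k\|\le C\eta_ky_k^p$, and $\|z_k-u_k\|\le C\eta_k^2y_k^{2p}$.

In both cases, (4) gives $V(\theta_{k+1})\le C\{V(\theta_k)+y_k^{2p}\}$. By induction, all the expectations below are finite. By (3), A2, A3 and Young's inequality,

$$\tfrac{c_1}2D_k\le V(\theta_k)-V(\theta_{k+1})+\langle U_k,e_k\rangle+C\{\beta\eta_k+\eta_kD_k+\eta_k^2y_k^{2p}\}. \tag{20}$$

For $k\ge1$, the vector $\hat e_{\theta_k}(X_{k+1})-q_{\theta_k}(X_k)$ is centered given $\mathcal F_k$. Since $e=\hat e-q$,

$$\mathbb E\sum_{k<n}\langle U_k,e_k\rangle=\mathbb E\Big[\langle U_0,\hat e_{\theta_0}(X_1)\rangle-\langle U_{n-1},q_{\theta_{n-1}}(X_n)\rangle+\sum_{k<n-1}A_k\Big],$$

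where $A_k=\langle U_{k+1},q_{\theta_{k+1}}(X_{k+1})\rangle-\langle U_k,q_{\theta_k}(X_{k+1})\rangle$. Note that $\|q_\theta\|\le Kw^{1/2}$.

Fix $\delta\in(0,1)$. Below, $C$ does not depend on $\delta$. The two boundary terms are at most

$$\delta(D_0+D_{n-1})+C\delta^{-1}\eta_0(y_0^2+y_{n-1}^2).$$

Transporting along $t\mapsto\mathrm{Exp}_{\theta_k}(tz_k)$ and using A2 and MP($p$), we obtain

$$|A_k|\le C\big\{\eta_ky_k\|z_k\|+(\eta_k-\eta_{k+1})y_k\|h_k\|+\eta_ky_k\|h_k\|\min(1,\|z_k\|)\big\}.$$

The first term in braces is at most $C(\eta_kD_k+\eta_k^2y_k^{2p})$. The second is at most $\delta D_k+\delta^{-1}(\eta_k-\eta_{k+1})y_k^2$. In case (ii), the third is at most $K$ times the first.

In case (i), we bound the third term according to the size of $\eta_ky_k$. If $\eta_ky_k\le\delta$, it is at most

$$C\eta_ky_k(D_k+\eta_ky_k^2)\le C\delta D_k+C\eta_k^2y_k^3.$$

If $\eta_ky_k>\delta$, it is at most

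$$\eta_ky_k\|h_k\|\le\delta D_k+\delta^{-1}\eta_ky_k^2\le\delta D_k+\delta^{-2}\eta_k^2y_k^3.$$

Now sum (20) and take expectations. Since $\mathbb Ey_k^{2p}\le K$ and $\sum_k(\eta_k-\eta_{k+1})\le\eta_0$,

$$\Big(\frac{c_1}2-C\delta-C\eta_0\Big)\sum_{k<n}\mathbb ED_k\le\mathbb EV(\theta_0)+C\beta\Gamma_n+C\delta^{-2}\Big(\eta_0+\sum_{k<n}\eta_k^2\Big).$$

Choose $\delta$ and $\bar\eta$ so that the factor on the left is at least $c_1/4$. Dividing by $\Gamma_n$ proves (8). ∎
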